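\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
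\newcommand{\mW}{\mathbf{W}}
\newcommand{\mDelta}{\mathbf{\Delta}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\tC}{\widetilde{\mC}}
\newcommand{\hC}{\widehat{\mC}}
\newcommand{\hG}{\widehat{\mG}}
\newcommand{\hK}{\widehat{\mK}}
\newcommand{\hP}{\widehat{\mP}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\frob}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Estimating $\cH$-Matrix Covariances Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn an $n \times n$ covariance matrix known only to be an $\cH$-matrix of rank $k$. Existing guarantees also require the matrix to discretize a smooth kernel, which reveals the bases of its low-rank blocks in advance. We show that this information can be dispensed with. On a regular grid of any fixed dimension, and at any fixed small tolerance $\epsilon$, $\Theta(k \log(n/k))$ Gaussian samples are necessary and sufficient for each of three tasks: estimating the covariance in the trace norm or Wasserstein distance, performing a Kalman analysis of the observed field within a factor $1+\epsilon$ of optimal at every noise level, and finding near-optimal reduced bases of every dimension. The bounds involve neither the condition number nor any decay of correlations. Our covariance estimate is positive semidefinite, comes in factored form, and takes nearly linear time to compute. The Frobenius norm behaves differently: there the sample complexity is $\sqrt{nk}$, up to logarithmic factors. The main tool is a theorem showing that, at each spectral scale, every positive semidefinite $\cH$-matrix decouples into spatial cells with $\cO(k\log n)$ degrees of freedom each.
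\end{abstract}

\section{Introduction}

Is hierarchical rank structure, by itself, enough to make a covariance matrix learnable from a handful of samples? The question comes from model reduction and data assimilation, where each sample is the output of an expensive simulation and the state dimension $n$ exceeds the sample size $m$ by many orders of magnitude. A covariance of rank $k$ can be learned from $\cO(k)$ samples. An $\cH$-matrix of rank $k$, in which only the blocks between separated regions have low rank, can be stored and applied almost as cheaply as a matrix of rank $k$. Armstrong, Damle, and Otto \cite{ado} asked whether it can also be learned almost as cheaply.

They answered this question for asymptotically smooth kernels. Their estimator HCov projects each far-field block of the sample covariance onto polynomials, and it attains a small relative Frobenius error from polylogarithmically many samples. Smoothness does more here than bound the ranks. It identifies the row and column spaces of every block before any data are seen, so that only a small matrix of coefficients is left to estimate. For a general $\cH$-matrix these spaces are unknown, and they lie in dimensions as large as $n$. Two further issues remain even in the smooth case. HCov can be indefinite, and its positive definite variant RSCov has no error analysis. Also, an error that is small relative to $\|\mC\|_\frob$ can be much larger than the residual of a reduced basis or the error of a Kalman analysis, both of which depend on the small eigenvalues of $\mC$.

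This paper answers the question for the entire class of $\cH$-matrices. In Section~\ref{sec:estimator} we give an algorithm called SliceCov, which performs principal component analysis on the cubes of a few shifted trees. From $\cO(k \log (n/k))$ samples it produces a positive semidefinite covariance estimate that is accurate in the trace norm, as well as Kalman gains and reduced bases with \emph{multiplicative} guarantees (Theorem~\ref{thm:main}). In Section~\ref{sec:limits} we show that this sample size is optimal (Theorem~\ref{thm:lower}). For these tasks, then, hierarchical rank costs exactly one logarithm more than ordinary rank. We also show that for the Frobenius norm the answer is negative, since every estimator needs $\sqrt{nk}$ samples (Theorem~\ref{thm:frob}).

\section{Background}

This section describes our measures of error, reviews related results, and defines the matrix class. We write $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$ for eigenvalues and singular values in decreasing order, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{S_p}$ for the Schatten norms. Thus $\|\cdot\|_{S_1}$ is the trace norm and $\|\cdot\|_{S_2} = \|\cdot\|_\frob$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on the spatial dimension $d$. Throughout,
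\[
f(x) := \frac{x}{1+x}.
\]

\subsection{What a Covariance Estimate Is Used For}

Let $X \sim \cN(0,\mC)$. We consider three uses of information about $\mC$.
\begin{enumerate}
\item \underline{Sampling and variance estimation.} The quality of samples drawn from an estimate $\hC$ is measured by the 2-Wasserstein distance $W_2(\hC,\mC)$ between $\cN(0,\hC)$ and $\cN(0,\mC)$. The trace norm $\|\hC - \mC\|_{S_1}$ bounds the error in the variance assigned to any subspace. In particular, $\|\hC-\mC\|_{S_1}/\tr\mC$ bounds the suboptimality of every leading eigenspace of $\hC$ in the ``variance fraction in subspace'' score used in the experiments of \cite{ado}.

\item \underline{Data assimilation.} Given $Y = X + \sqrt{t}\,Z$, with $Z$ an independent standard Gaussian, a gain matrix $\mM$ has analysis error
\[
R_t(\mM) := \E\|X - \mM Y\|_2^2 = \tr\big((\mI-\mM)\mC(\mI-\mM)\tp\big) + t\|\mM\|_\frob^2 .
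\]
The optimal gain is the Kalman gain $\mK_t := f(\mC/t)$. Its trace $D_t := \tr \mK_t$ is called the number of \emph{degrees of freedom for signal}. Completing the square gives
\begin{equation} \label{eq:risk}
R_t(\mM) = tD_t + \|(\mM - \mK_t)(\mC + t\mI)^{1/2}\|_\frob^2 .
\end{equation}

\item \underline{Model reduction.} An orthogonal projector $\mP$ of rank $r$ leaves the residual $\E\|X - \mP X\|_2^2 = \tr((\mI - \mP)\mC)$. The smallest possible value is $\sum_{j > r}\lambda_j(\mC)$. Proper orthogonal decomposition (POD) takes $\mP$ from the sample covariance, so it yields at most $m$ useful modes.
\end{enumerate}

\subsection{Earlier Small-Sample Guarantees}

The closest results fall into four groups.
\begin{enumerate}
\item \underline{Smooth kernels.} Both \cite{ado} and the earlier $\cH^2$-matrix estimator of D\"olz \cite{dolz} rely on polynomial bases fixed in advance. Chen and Sanz-Alonso \cite{chen_sanz} estimate ill-conditioned precision matrices from polylogarithmically many samples when the precision operator is local and elliptic.

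\item \underline{Decaying correlations.} Banding and thresholding need only logarithmic sample sizes when most entries of $\mC$ are small \cite{alghattas,bickel_levina}. Analyses of localized ensemble Kalman filters likewise assume localized covariances \cite{tong} or weak coupling between regions \cite{cheng}. These two works treat many assimilation cycles, whereas we treat a single analysis.

\item \underline{Matrix-vector queries.} Hierarchical matrices with unknown bases can be recovered by peeling algorithms \cite{chen_hodlr,lin_lu_ying}. These apply the matrix to vectors of their own choosing, which cannot be done with i.i.d.\ samples.

\item \underline{Local analyses.} Our algorithm borrows from several practical methods. Domain localization solves a separate assimilation problem in each region \cite{hunt}. Kirchgessner et al.\ \cite{kirchgessner} and Hotta and Ota \cite{hotta} advocate matching the information content of a region to the ensemble size. Scale-dependent localization gives different radii to different wavebands \cite{buehner}. Local principal components also appear in treelets \cite{treelets} and in local POD \cite{nuca}.
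\end{enumerate}
We know of no earlier polylogarithmic sample bound for the three tasks above that covers $\cH$-matrices with unknown bases.

\subsection{Hierarchical Rank Structure}

Matrices are indexed by $n$ distinct grid points in $[0,\frac12)^d$, and a subset of $\R^d$ stands for the grid points it contains. We write $\mA[U,V]$ for a submatrix and $\mA_U := \mA[U,U]$, padding with zeros when such matrices are added. For a partition $\cP$, the block diagonal part of $\mA$ is $\mA_\cP := \sum_{v \in \cP}\mA_v$. A \emph{dyadic cube of level} $\ell \geq 0$ is a set $2^{-\ell}(z + [0,1)^d)$ with $z \in \mathbb{Z}^d$. Two dyadic cubes of the same level are \emph{separated} if their closures are disjoint.

\begin{definition}
The class $\cH_k$ consists of all positive semidefinite $\mC$ such that $\rank \mC[Q,Q'] \leq k$ for every separated pair $Q,Q'$. The \emph{depth} $L \geq 1$ is the first level at which every dyadic cube holds at most $k$ grid points.
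\end{definition}

This is the usual strongly admissible format \cite{hackbusch}. It includes the weakly admissible (HODLR) matrices on the same tree. After rescaling the domain, it also includes the positive semidefinite $\cH$-matrices of \cite{ado} with any admissibility parameter $\eta$. Indeed, a separated pair splits into $\cO_{d,\eta}(1)$ pairs that are $\eta$-admissible or of leaf size, so rank $k_0$ and leaf size $p$ give $k = \cO_{d,\eta}(\max\{k_0,p\})$. By a \emph{regular grid} we mean $[0,\frac12)^d \cap 2^{-q}\mathbb{Z}^d$ with $n \geq 2k$. On such a grid, $L \asymp \log(n/k)$.

\section{A Positive Semidefinite Estimator} \label{sec:estimator}

\subsection{Problem Formulation}

We are given i.i.d.\ samples $X_1,\ldots,X_m \sim \cN(0,\mC)$ with $\mC \in \cH_k$. The grid is arbitrary and $\mC$ may be singular. Let $\tC := \frac1m\sum_s X_sX_s\tp$. The true and empirical degrees of freedom of a set $U$ at scale $t > 0$ are
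\[
D_t(U) := \tr f(\mC_U/t), \qquad \tD_t(U) := \tr f(\tC_U/t).
\]
Both are continuous and nonincreasing in $t$. By eigenvalue interlacing, both are nondecreasing in $U$.

\subsection{General Framework}

The estimator never tries to recover the bases of the low-rank blocks. For each $t$, it cuts space into cells small enough that the samples resolve the spectrum of each cell down to $t$, and it ignores the covariances between cells. Large eigenvalues are therefore estimated on large cells, and small eigenvalues on small cells.

There are two parameters, an odd integer $J$ and a budget $b$. For $a = 0,\ldots,J-1$, let $\cT_a$ be the tree obtained by recursively splitting the cube $[-\frac{a}{2J},\, 1-\frac{a}{2J})^d$ into $2^d$ equal children. Its cubes of level $\ell$ have side $2^{-\ell}$. Diagonal shifts with an odd denominator come from Chan's work on quadtrees \cite{chan}, and averaging over shifts is the cycle spinning of Coifman and Donoho \cite{coifman}. Give each cube $v$ the threshold
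\begin{equation} \label{eq:tv}
t_v := \inf\{t > 0 : \tD_t(v) \leq b\}.
\end{equation}
Let $t_v^+ \geq t_v$ be the threshold of its parent, with $t_v^+ = \infty$ at the root. For every $t>0$,
\[
\cP_{a,t} := \{v \in \cT_a : t_v \leq t < t_v^+\}
\]
partitions the grid. Our estimates of $\mK_t$ and $\mC$ are
\begin{equation} \label{eq:estimators}
\hK_t := \frac1J\sum_a \sum_{v \in \cP_{a,t}} f(\tC_v/t), \qquad
\hC := \frac1J\sum_a\sum_{v \in \cT_a}\psi_v(\tC_v),
\end{equation}
where $\psi_v(0) := 0$ and
\[
\psi_v(\lambda) := \lambda\left[(1 - t_v/\lambda)_+^3 - (1 - t_v^+/\lambda)_+^3\right] \geq 0 .
\]
The function $\psi_v$ extracts the slice of the spectrum for which $v$ is responsible.

\begin{algorithm}[h]
\caption{SliceCov}
\begin{algorithmic}[1]
\STATE \textbf{input:} samples $X_1,\ldots,X_m$, odd integer $J$, budget $b$.
\FOR{$a = 0,\ldots,J-1$}
\STATE Place the root of $\cT_a$ in a queue.
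\WHILE{the queue is nonempty}
\STATE Remove a cube $v$, and diagonalize $\tC_v$ by a thin SVD of the samples restricted to $v$.
\STATE Compute $t_v$ from \eqref{eq:tv}. If $t_v > 0$, add the nonempty children of $v$ to the queue.
\ENDWHILE
\ENDFOR
\RETURN the local eigenpairs and thresholds, which represent $\hC$ and every $\hK_t$ through \eqref{eq:estimators}.
\end{algorithmic}
\end{algorithm}

If $b \geq 2^dk$, then every cube of level $L$ has $t_v = 0$, so the SVDs cost $\cO(JLnm^2)$ operations in total. Each $\psi_v(\tC_v)$ is positive semidefinite and has rank at most $2b$, because at most $2b$ eigenvalues of $\tC_v$ exceed $t_v$. Hence $\hC = \mB\mB\tp$ for an explicit matrix $\mB$ with $\cO(JLnb)$ nonzeros. This is also the cost of applying $\hC$ or sampling from $\cN(0,\hC)$.

Reduced bases are read from the gains. As $t$ decreases from $\infty$ to $0$, the matrix $\hK_t$ moves from zero to a limit $\hK_0$, continuously apart from finitely many jumps. Fill each jump with a line segment. For $1 \leq r \leq n$, take the first matrix on the resulting path whose $r$th eigenvalue equals $\frac12$, or take $\hK_0$ if there is none. Let $\hP_r$ project onto $r$ leading eigenvectors of this matrix.

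\subsection{Estimation via Decoupling}

The covariances between cells need not be small, so it is not obvious that they can be ignored. The next theorem shows that they affect only a small fraction of the degrees of freedom. It is deterministic, and it is the only step that uses hierarchical rank structure.

\begin{theorem}[Decoupling] \label{thm:decouple}
Let $\mC \in \cH_k$, let $J \geq 9$ be odd, and let $b \geq 2^{d+2}6^dkL$. There is a function $H \geq 0$ satisfying
\begin{equation} \label{eq:H}
H(t) \lesssim \frac{LD_t}{b}, \qquad \int_0^\infty H(t)\,dt \lesssim \frac{L\tr\mC}{b}, \qquad H(t) = 0 \ \text{ for } t \geq \frac{2^{d+2}\tr\mC}{b},
\end{equation}
with the following property. Fix $t>0$. For each $a$, let $\cP_a$ be any partition obtained from the root of $\cT_a$ by repeatedly splitting cubes $v$ that satisfy $D_t(v) > b/2$. Then, for $p \in \{1,2\}$,
\begin{equation} \label{eq:decouple}
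\frac1J\sum_a \big\|f(\mC_{\cP_a}/t) - \mK_t\big\|_{S_p}^p \lesssim \frac{\tr \mK_t^p}{J} + J^dk\,H(t).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:decouple}.
\end{proof}

The proof treats the diagonal entries of $\mK_t$, known as ridge leverage scores \cite{alaoui}, as a measure on the grid. The degrees of freedom of a set are at most the measure of a neighborhood, plus the rank of the interactions reaching beyond that neighborhood. Cutting space removes two kinds of interaction. Those that are long compared with the local cell size have small total rank, and they give the second term of \eqref{eq:decouple}. The others are confined to a thin layer around the cuts. This layer has small measure on average over the shifts, which gives the first term.

\subsection{Error Analysis}

\begin{theorem} \label{thm:main}
There are constants $c_1,c_2$, depending only on $d$, such that the following holds. Let $\mC \in \cH_k$ and $\epsilon,\beta \in (0,1)$. Run SliceCov with $J$ equal to the least odd integer above $c_1/\epsilon$, with $b = c_1J^dkL/\epsilon$, and with
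\[
m \geq c_2\left(\frac{kL}{\epsilon^{d+2}} + \frac{\log(1/\beta)}{\epsilon}\right).
\]
Then, with probability at least $1-\beta$, all of the following are true.
\begin{enumerate}
\item[(a)] $W_2(\hC,\mC)^2 \leq \epsilon\tr\mC$ and $\|\hC - \mC\|_{S_1} \leq 3\sqrt\epsilon\,\tr\mC$.
\item[(b)] For every $t > 0$, $\ R_t(\hK_t) \leq (1+\epsilon)\,R_t(\mK_t)$.
\item[(c)] For every $1 \leq r \leq n$, with $\gamma := 21\sqrt\epsilon$,
\begin{equation} \label{eq:pod}
\tr\big((\mI - \hP_r)\mC\big) \leq (1+\gamma)\sum_{j > r/(1+\gamma)}\lambda_j(\mC).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Four points clarify the scope of the theorem.
\begin{itemize}
\item \underline{Relative accuracy.} Parts (b) and (c) compare with the best error attainable when $\mC$ is known, however small that error is. The sample size depends on neither $t$ nor $r$. For example, if $\mC \in \cH_k$ has rank $\sqrt n$, then $\cO_\gamma(kL)$ snapshots determine a subspace of dimension $\lceil(1+\gamma)\sqrt n\,\rceil$ that contains its entire range.

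\item \underline{Approximate ranks.} At scale $t$, the rank assumption is used only through the inequality $\sum_j\min\{1,\sigma_j(\mC[Q,Q'])/t\} \leq k$ for separated $Q,Q'$. Suppose that $\mC$ merely satisfies this at some $t = t_0$. Then the same proof gives (b) for all $t \geq t_0$, and it gives $W_2(\hC,\mC)^2 \leq \epsilon\tr\mC + 3nt_0$.

\item \underline{Other observation patterns.} Restricting to a subset of the grid and rescaling coordinates both preserve $\cH_k$. Part (b) therefore covers point observations at any locations, with independent errors of unequal variance, when the analysis error is measured at those locations in units of the observation error. It makes no claim about unobserved coordinates. Even in $\cH_1$, one unobserved coordinate can be an arbitrary linear function of $n-1$ independent observed ones.

\item \underline{What is not proved.} The gains $\hK_t$ and projectors $\hP_r$ are built from the same local SVDs as $\hC$, but they are not the gains and eigenprojectors of $\hC$ itself. We also do not claim that the power of $\epsilon$ is optimal.
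\end{itemize}

\section{Limits on Sample Complexity} \label{sec:limits}

The dependence on $k$ and $n$ in Theorem~\ref{thm:main} cannot be improved for any of the three tasks.

\begin{theorem} \label{thm:lower}
There is a constant $c > 0$, depending only on $d$, such that the following holds on a regular grid when $1 \leq m \leq ck\log(n/k)$. For each task below and every estimator, some $\mC \in \cH_k$ makes the probability of success at most $3/4$.
\begin{enumerate}
\item[(a)] Find $\hC$ with $\|\hC-\mC\|_{S_1} \leq \frac16\tr\mC$.
\item[(b)] For a given $t>0$, find $\mM$ with $R_t(\mM) \leq \frac43R_t(\mK_t)$.
\item[(c)] Find rank-$r$ projectors satisfying \eqref{eq:pod} with $\gamma = \frac13$ for all $r$.
\end{enumerate}
\end{theorem}

The next result shows that the polylogarithmic Frobenius bound of \cite{ado} does not extend to general $\cH$-matrices. Its lower bound uses the familiar difficulty of the spiked covariance model (cf.\ \cite{cai_ma_wu}).

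\begin{theorem} \label{thm:frob}
On a regular grid, if $m \leq \sqrt{nk}$, then for every estimator $\hC$ there is a $\mC \in \cH_k$ with
\[
\E\|\hC-\mC\|_\frob^2 \geq \tfrac{1}{48}\|\mC\|_\frob^2 .
\]
Conversely, let $\epsilon,\beta \in (0,1)$ and $m \gtrsim (\epsilon^{-1}\log n)^{d+3}\big(\sqrt{nkL} + \log(1/\beta)\big)$. Then, for suitable $J$ and $b$, SliceCov satisfies $\|\hC-\mC\|_\frob \leq \epsilon\|\mC\|_\frob$ with probability at least $1-\beta$ for every $\mC \in \cH_k$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:limits}.

\section{Conclusions}

Hierarchical rank structure is a sufficient regularizing assumption for sampling, model reduction, and the analysis of observed fields. Each of these tasks needs $\Theta(k\log(n/k))$ samples at fixed accuracy. Relative accuracy in the Frobenius norm needs polynomially many more, unless additional information such as smoothness is available. The results also give a setting in which domain localization is provably near-optimal without any decay of correlations, provided that the domains are sized by their degrees of freedom.

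Our constants are large, and we have not tested SliceCov numerically. The optimal dependence on $\epsilon$ remains open. So does the question of whether a single covariance estimate can deliver (b) and (c) through its own gains and eigenspaces at the optimal sample size.

\begin{thebibliography}{99}\small
\bibitem{alaoui} A.~El Alaoui and M.~W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}, 2015.
\bibitem{alghattas} O.~Al-Ghattas, J.~Chen, D.~Sanz-Alonso, and N.~Waniorek. Optimal estimation of structured covariance operators. arXiv:2408.02109, 2024.
\bibitem{ado} R.~Armstrong, A.~Damle, and S.~E. Otto. Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944, 2026.
\bibitem{bickel_levina} P.~J. Bickel and E.~Levina. Regularized estimation of large covariance matrices. \emph{Ann. Statist.}, 36, 2008.
\bibitem{buehner} M.~Buehner and A.~Shlyaeva. Scale-dependent background-error covariance localisation. \emph{Tellus A}, 67, 2015.
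\bibitem{cai_ma_wu} T.~T. Cai, Z.~Ma, and Y.~Wu. Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.}, 41, 2013.
\bibitem{chan} T.~M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.}, 20, 1998.
\bibitem{chen_sanz} J.~Chen and D.~Sanz-Alonso. Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820, 2024.
\bibitem{chen_hodlr} T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco, and D.~Persson. Near-optimal hierarchical matrix approximation from matrix-vector products. arXiv:2407.04686, 2024.
\bibitem{cheng} X.~Cheng, D.~Sanz-Alonso, and N.~Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
\bibitem{coifman} R.~R. Coifman and D.~L. Donoho. Translation-invariant de-noising. In \emph{Wavelets and Statistics}. Springer, 1995.
\bibitem{dolz} J.~D\"olz. Data sparse multilevel covariance estimation in optimal complexity. arXiv:2301.11992, 2023.
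\bibitem{hackbusch} W.~Hackbusch. \emph{Hierarchical Matrices: Algorithms and Analysis}. Springer, 2015.
\bibitem{hotta} D.~Hotta and Y.~Ota. Why does EnKF suffer from analysis overconfidence? An insight into exploiting the ever-increasing volume of observations. \emph{Q. J. R. Meteorol. Soc.}, 147, 2021.
\bibitem{hunt} B.~R. Hunt, E.~J. Kostelich, and I.~Szunyogh. Efficient data assimilation for spatiotemporal chaos: a local ensemble transform Kalman filter. \emph{Physica D}, 230, 2007.
\bibitem{kirchgessner} P.~Kirchgessner, L.~Nerger, and A.~Bunse-Gerstner. On the choice of an optimal localization radius in ensemble Kalman filter methods. \emph{Mon. Weather Rev.}, 142, 2014.
\bibitem{kl} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017. arXiv:1405.2468.
\bibitem{treelets} A.~B. Lee, B.~Nadler, and L.~Wasserman. Treelets: an adaptive multi-scale basis for sparse unordered data. \emph{Ann. Appl. Stat.}, 2, 2008.
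\bibitem{lin_lu_ying} L.~Lin, J.~Lu, and L.~Ying. Fast construction of hierarchical matrix representation from matrix-vector multiplication. \emph{J. Comput. Phys.}, 230, 2011.
\bibitem{nuca} R.~Nuca, M.~Parsani, and L.~Dalcin. Adaptive local proper orthogonal decomposition via graph partitioning and provable error-bounded lossy compression for parametric series in finite-dimensional function spaces. arXiv:2610.31375, 2026.
\bibitem{tong} X.~T. Tong. Performance analysis of local ensemble Kalman filter. \emph{J. Nonlinear Sci.}, 28, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:decouple}} \label{app:decouple}

Replacing $\mC$ by $\mC/t$, we take $t = 1$ and drop it from the notation. For $p \in \{1,2\}$, define
\[
\nu_p(\mA) := \sum_j\min\{1,\sigma_j(\mA)\}^p, \qquad \mu_p(U) := \sum_{x \in U}(\mK^p)_{xx}.
\]
Note that $\nu_2 \leq \nu_1 \leq \rank$, and that $\nu_p$ cannot increase on passing to a submatrix.

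\begin{lemma} \label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] $\nu_1$ is subadditive, and $\nu_p(\mA_1 + \cdots + \mA_q) \leq q^p\sum_i\nu_p(\mA_i)$.
\item[(ii)] If $\mA,\mB \succeq 0$, then $\|f(\mA) - f(\mB)\|_{S_p}^p \leq \nu_p(\mA-\mB)$.
\item[(iii)] If $\mA \succeq 0$, then $\tr f(\mA) \leq \sum_if(u_i\tp\mA u_i)$ for every orthonormal basis $(u_i)$. Consequently, $D(U \cup V) \leq D(U) + D(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Eckart--Young--Mirsky theorem, $\nu_1(\mA) = \min_\mB\{\rank\mB + \|\mA-\mB\|_{S_1}\}$, which is subadditive. The second claim in (i) follows from Weyl's inequality $\sigma_{q(j-1)+1}(\sum_i\mA_i) \leq \sum_i\sigma_j(\mA_i)$.

For (ii), the matrix $f(\mA) - f(\mB) = (\mI+\mB)^{-1}(\mA-\mB)(\mI+\mA)^{-1}$ has $j$th singular value at most $\sigma_j(\mA-\mB)$. Its norm is at most 1, since $f(\mA)$ and $f(\mB)$ lie between $0$ and $\mI$.

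The first claim in (iii) is Jensen's inequality for the concave function $f$. For the second, we may assume that $U$ and $V$ are disjoint, and we take $(u_i)$ to consist of eigenvectors of $\mC_U$ and $\mC_V$.
\end{proof}

\begin{lemma} \label{lem:leverage}
If $U \subseteq T$, then $\tr f(\mC_U)^p \leq \mu_p(T) + p\,\nu_1(\mC[U,T^c])$.
\end{lemma}

\begin{proof}
Let $V := T^c$, and consider the Schur complement
\[
\mS := \mC_T - \mC[T,V](\mI + \mC_V)^{-1}\mC[V,T] \succeq 0 .
\]
Block inversion of $\mI + \mC$ shows that the principal submatrix $\mK_T$ equals $f(\mS)$. By interlacing,
\[
\tr f(\mS_U)^p \leq \tr f(\mS)^p = \tr(\mK_T)^p \leq \mu_p(T).
\]
Next, $\sigma_j(\mC_U - \mS_U) \leq \sigma_j(\mC[U,V])^2$. Lemma~\ref{lem:basic}(ii) therefore gives $\|f(\mC_U) - f(\mS_U)\|_{S_1} \leq \nu_1(\mC[U,V])$. Finally, $|\tr\mA^p - \tr\mB^p| \leq p\|\mA-\mB\|_{S_1}$ whenever $0 \preceq \mA,\mB \preceq \mI$.
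\end{proof}

We now prove the theorem. Distances are in the maximum norm, and $x,y$ denote grid points.

\medskip\noindent\textbf{Step 1: blocks.}
A \emph{block} is an ordered pair $(Q,Q')$ of separated dyadic cubes whose parents are not separated. Every ordered pair of distinct grid points $(x,y)$ lies in exactly one block. If the cubes of this block have side $s$, then
\begin{equation} \label{eq:blockdist}
s < |x-y| < 4s .
\end{equation}
Each cube is the first member of at most $6^d$ blocks.

Let $3Q$ be the union of a dyadic cube $Q$ and its neighbors of the same level. If $Q$ has level at most $L$, then $\mC[Q,(3Q)^c]$ is covered by at most $6^dL$ blocks, whose first members are $Q$ or its ancestors. If the level exceeds $L$, this matrix has at most $k$ rows. In both cases Lemma~\ref{lem:leverage} gives
\begin{equation} \label{eq:DQ}
D(Q) \leq \mu_1(3Q) + 6^dkL .
\end{equation}

\medskip\noindent\textbf{Step 2: heavy cubes.}
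Let $b_0 := b/2^{d+2} \geq 6^dkL$. Call a dyadic cube $Q$ \emph{heavy} if $\mu_1(3Q) > b_0$, and let $H$ be the number of heavy cubes. The parent of a heavy cube is heavy. Since $\mK_{xx} \leq 1$ and $b_0 \geq 3^dk$, heavy cubes have level less than $L$. At each level, a point belongs to $3^d$ of the sets $3Q$. Hence $H \leq 3^dLD/b_0$.

Restore $t$ for a moment. Because $\mK_t \preceq \mC/t$, a cube $Q$ can be heavy only when $t < \tr(\mC_{3Q})/b_0$. Summing over the cubes of level less than $L$ gives $\int_0^\infty H(t)\,dt \leq 3^dL\tr(\mC)/b_0$. Also $H(t) = 0$ for $t \geq \tr(\mC)/b_0$. This proves \eqref{eq:H}.

Now let $v \in \cT_a$ be a cube that is split in forming $\cP_a$. It is covered by at most $2^d$ dyadic cubes of its own level, each of which meets it. By Lemma~\ref{lem:basic}(iii), one of them has $D(Q) > b/2^{d+1} = 2b_0$. By \eqref{eq:DQ}, this cube is heavy. Thus
\begin{equation} \label{eq:split}
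\text{every split cube meets a heavy cube of the same level.}
\end{equation}
If $H = 0$, nothing is split and \eqref{eq:decouple} is trivial. We assume from now on that $H \geq 1$, in which case $[0,1)^d$ is heavy.

\medskip\noindent\textbf{Step 3: a local length scale.}
Call a level $\ell$ \emph{active} at $x$ if some heavy cube of level $\ell$ is within distance $2^{-\ell}$ of $x$. Level $0$ is active and heaviness passes to parents, so the active levels are $0,\ldots,\ell(x)-1$ for some $\ell(x) \geq 1$. Set $h(x) := 2^{-\ell(x)}$. This function does not depend on the shift $a$. It has two properties:
\begin{align}
&\text{if a split cube contains $x$, then its children have side at least $h(x)$;} \label{eq:h1}\\
&\text{if $|x-y| \leq h(x)/2$, then $h(y) \geq h(x)/2$.} \label{eq:h2}
\end{align}
The first holds because \eqref{eq:split} makes the level of the split cube active at $x$. For the second, suppose that level $\ell(x)+1$ were active at $y$. The parent of the heavy cube responsible would be within $h(x)$ of $x$. Then $\ell(x)$ would be active at $x$, a contradiction.

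\medskip\noindent\textbf{Step 4: the far field.}
Call a block $(Q,Q')$ of side $s$ \emph{coarse} if $s \geq h(x)/J$ for some $x \in Q \cup Q'$. We claim that there are $\lesssim J^dH$ coarse blocks.

To see this, let $Q$ have level $\ell$ and contain a point $x$ with $h(x) \leq J2^{-\ell}$. Put $j := \lceil\log_2J\rceil + 1$ and $\ell' := \max\{0,\ell-j\}$. Then $2^{-\ell'} > h(x)$, so $\ell'$ is active at $x$. Thus $Q$ is within $2^{-\ell'}$ of a heavy cube of level $\ell'$, where $0 \leq \ell-\ell' \leq j$. One heavy cube accounts in this way for at most $\sum_{i=0}^j(5\cdot2^i)^d \lesssim J^d$ cubes $Q$. Each of these belongs to at most $2\cdot6^d$ blocks, which proves the claim.

Let $\mF$ be the sum of $\mC[Q,Q']$ over all coarse blocks, and let $\rho := J^dkH$. By subadditivity, $\nu_1(\mF) \lesssim \rho$.

Fix $a$ and write $\cP := \cP_a$. The matrix $\mF_\cP$ is the sum of $\mC[Q \cap v,Q' \cap v]$ over coarse blocks and cells $v \in \cP$. By \eqref{eq:blockdist}, a cell containing points of both $Q$ and $Q'$ has a larger side than $Q$. At most $2^d$ such cells meet $Q$, because each contains one of the at most $2^d$ cubes of $\cT_a$ that meet $Q$ and have its level. Hence $\nu_1(\mF_\cP) \lesssim \rho$ as well.

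\medskip\noindent\textbf{Step 5: the near field.}
Call $x$ and $y$ \emph{near} if $x = y$ or if their block is not coarse. This relation is symmetric, and $\mN := \mC - \mF$ is supported on near pairs. By \eqref{eq:blockdist}, \eqref{eq:h2}, and $J \geq 9$, near pairs satisfy
\begin{equation} \label{eq:near}
|x-y| < \frac4J\min\{h(x),h(y)\}, \qquad |\ell(x) - \ell(y)| \leq 1 .
\end{equation}
Let $\Gamma_a(\ell)$ be the set of points of $\R^d$ having a coordinate in $-\frac{a}{2J} + 2^{-\ell}\mathbb{Z}$. It grows with $\ell$, and it contains the faces of all level-$\ell$ cubes of $\cT_a$. Define the boundary layers
\[
B_a := \{x : \dist(x,\Gamma_a(\ell(x))) \leq 4h(x)/J\}, \qquad
B_a^+ := \{y : \dist(y,\Gamma_a(\ell(y)+1)) \leq 12h(y)/J\}.
\]
We need four facts.
\begin{enumerate}
\item[(1)] \emph{Near points in different cells both lie in $B_a$.} The smallest cube of $\cT_a$ containing both points is split, and a face of one of its children passes between them. By \eqref{eq:h1}, this face lies in both $\Gamma_a(\ell(x))$ and $\Gamma_a(\ell(y))$. Now apply \eqref{eq:near}.

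\item[(2)] \emph{If $x \in B_a$ and $y$ is near $x$, then $y \in B_a^+$.} By \eqref{eq:near}, $\Gamma_a(\ell(x)) \subseteq \Gamma_a(\ell(y)+1)$, and the distance from $y$ to $\Gamma_a(\ell(x))$ is at most $4(h(x)+h(y))/J \leq 12h(y)/J$.

\item[(3)] \emph{Each $y$ lies in $B_a^+$ for at most $49d$ values of $a$.} The spacing of $\Gamma_a(\ell(y)+1)$ is $w := h(y)/2$. In units of $w$, its offset is $-a2^{\ell(y)}/J$. Since $J$ is odd, this runs once through the multiples of $1/J$ modulo 1. Membership in $B_a^+$ requires some coordinate of $y/w$ to be within $24/J$ of the offset, modulo 1.

\item[(4)] \emph{The cells can be colored with $3^d$ colors so that near points in different cells have different colors.} We may assume that the root is split. If $x$ lies in a cell $v$, then $h(x)$ is at most the side of $v$, by \eqref{eq:h1}. Every point near $x$ therefore lies in $v$ or in one of the $3^d-1$ adjacent cubes of the same size. So at most $3^d-1$ other cells that are at least as large as $v$ contain a point near a point of $v$. Color the cells greedily in order of decreasing size.
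\end{enumerate}

\medskip\noindent\textbf{Step 6: conclusion.}
Let $B_{a,c}$ be the set of points of $B_a$ with color $c$. By (1) and (4), a near pair lies in two different cells exactly when its points are in $B_a$ and have different colors. Hence $\mN - \mN_\cP = \mN_{B_a} - \sum_c\mN_{B_{a,c}}$. Substituting $\mN = \mC - \mF$ gives
\[
\mC - \mC_\cP = \mC_{B_a} - \sum_c\mC_{B_{a,c}} + \mE, \qquad
\mE := \mF - \mF_\cP - \mF_{B_a} + \sum_c\mF_{B_{a,c}} .
\]
Step 4 shows that $\nu_1(\mE) \lesssim \rho$. Using Lemma~\ref{lem:basic}(i) and (ii), and then $\min\{1,\lambda\} \leq 2f(\lambda)$, we obtain
\[
\|f(\mC_\cP) - \mK\|_{S_p}^p \lesssim \nu_p(\mC_{B_a}) + \rho \lesssim \tr f(\mC_{B_a})^p + \rho .
\]
By (2), we have $B_a \subseteq B_a^+$, and $\mC[B_a,(B_a^+)^c]$ is a submatrix of $\mF$. Lemma~\ref{lem:leverage} therefore bounds the right-hand side by a constant times $\mu_p(B_a^+) + \rho$. By (3), the average of $\mu_p(B_a^+)$ over $a$ is at most $49d\,\tr(\mK^p)/J$. This proves \eqref{eq:decouple}. \qed

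\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

We use one external probabilistic result, due to Koltchinskii and Lounici \cite[Corollary 2]{kl}. Let $\widetilde{\mSigma}$ be the sample covariance of $m$ independent draws from $\cN(0,\mSigma)$, where $\|\mSigma\|_2 = 1$. If $u \geq 1$ and $m \geq \tr\mSigma + u$, then with probability at least $1-e^{-u}$,
\begin{equation} \label{eq:kl}
\|\widetilde{\mSigma} - \mSigma\|_2 \lesssim \sqrt{(\tr\mSigma + u)/m} .
\end{equation}

\begin{lemma}[Local Error Bound] \label{lem:local}
Let $b \geq kL$ and $0 < \delta \leq \frac18$, and let $m \gtrsim \delta^{-2}(b + \log(J/\beta))$ with a large enough constant. With probability at least $1-\beta$, the following hold for every $a$, every $v \in \cT_a$ of level at most $L$, and every $t > 0$.
\begin{enumerate}
\item[(i)] $\tD_t(v) \leq (1+\delta)D_t(v)$ and $\tr\tC_v \leq (1+\delta)\tr\mC_v$.
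\item[(ii)] If $\tD_t(v) \leq b$, then $\mE := f(\tC_v/t) - f(\mC_v/t)$ satisfies
\[
\|\mE\|_2 \leq 2\delta, \qquad \|\mE(\mC_v + t\mI)^{1/2}\|_\frob^2 \leq 4\delta^2\,tD_t(v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v$, and work in an eigenbasis of $\mC_v$, with eigenvalues $\lambda_i$. We may write $\tC_v - \mC_v = \mC_v^{1/2}\mW\mC_v^{1/2}$, where $\mI + \mW$ is the sample covariance of $m$ standard Gaussian vectors. Let
\[
\theta := \inf\{t > 0 : D_t(v) \leq 4b\}, \qquad \kappa_i := \frac{\lambda_i}{\lambda_i+\theta},
\]
with $\kappa_i := 0$ if $\lambda_i = 0$. Then $\sum_i\kappa_i \leq 4b$. Let $\mSigma_i$ be the matrix $\mathrm{diag}(\kappa_1,\kappa_2,\ldots)$ with its $i$th diagonal entry replaced by 1.

There are at most $J(L+1)n$ triples $(a,v,i)$. Moreover $\log((L+1)n) \lesssim kL \leq b$, because $n \leq k2^{dL}$. By \eqref{eq:kl} and a union bound, with probability at least $1-\beta$ every triple satisfies
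\begin{equation} \label{eq:event}
\|\mSigma_i^{1/2}\mW\mSigma_i^{1/2}\|_2 \leq \delta .
\end{equation}
Assume this event. Then $|\mW_{ii}| \leq \delta$, so the $i$th diagonal entry of $\tC_v$ lies between $(1-\delta)\lambda_i$ and $(1+\delta)\lambda_i$. Part (i) follows from Lemma~\ref{lem:basic}(iii) and the inequality $f((1+\delta)x) \leq (1+\delta)f(x)$.

For a positive $t \geq \theta$, let $\mA := f(\mC_v/t)$. This matrix is diagonal, and $\mA \preceq \mSigma_i$ for all $i$. Define
\[
\mDelta := (\mC_v+t\mI)^{-1/2}(\tC_v - \mC_v)(\mC_v+t\mI)^{-1/2} = \mA^{1/2}\mW\mA^{1/2}.
\]
By \eqref{eq:event}, $\|\mDelta\|_2 \leq \delta$. Since $\mSigma_i^{1/2}e_i = e_i$, we also have $\|\mA^{1/2}\mW e_i\|_2 \leq \delta$. Therefore
\[
\|\mDelta\|_\frob^2 = \sum_i\mA_{ii}\|\mA^{1/2}\mW e_i\|_2^2 \leq \delta^2D_t(v).
\]
The resolvent identity gives $\mE = t(\mC_v+t\mI)^{-1/2}(\mI+\mDelta)^{-1}\mDelta(\mC_v+t\mI)^{-1/2}$. Both bounds in (ii) follow for all positive $t \geq \theta$.

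It remains to show that $\tD_t(v) \leq b$ forces $t \geq \theta$. Suppose that $\theta > 0$, so that $D_\theta(v) = 4b$. The bound on $\|\mDelta\|_2$ at $t=\theta$ gives $\tC_v + \theta\mI \preceq (1+\delta)(\mC_v + \theta\mI)$. Hence
\[
\tD_\theta(v) \geq \frac{\tr\big(\tC_v(\mC_v+\theta\mI)^{-1}\big)}{1+\delta} \geq \frac{1-\delta}{1+\delta}\cdot 4b > b .
\]
As $\tD_t(v)$ is nonincreasing in $t$, the proof is complete.
\end{proof}

Take $\delta^2 := \epsilon/c_1$. If $c_1$ and then $c_2$ are large enough, the hypotheses of Theorem~\ref{thm:decouple} and Lemma~\ref{lem:local} hold, and
\begin{equation} \label{eq:params}
\delta^2 + \frac1J + \frac{J^dkL}{b} \leq \frac{3\epsilon}{c_1}.
\end{equation}
We work on the event of Lemma~\ref{lem:local}. A cube that is split in forming $\cP_{a,t}$ has $\tD_t(v) > b$, and so $D_t(v) > b/2$ by (i). Thus \eqref{eq:decouple} applies to these partitions for every $t$. Each cell of $\cP_{a,t}$ has $\tD_t(v) \leq b$, so (ii) applies to it. We prove (b) first.

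\subsection*{Proof of part (b)}

The analysis error of a block diagonal gain is the sum of its errors on the cells. Apply \eqref{eq:risk} and Lemma~\ref{lem:local}(ii) to each cell of $\cP = \cP_{a,t}$. This gives
\[
R_t\big(f(\tC_\cP/t)\big) \leq (1+4\delta^2)\,t\sum_{v \in \cP}D_t(v) \leq (1+4\delta^2)\,t\left(D_t + \|f(\mC_\cP/t) - \mK_t\|_{S_1}\right).
\]
By Theorem~\ref{thm:decouple} with $p = 1$, the average of the last norm over $a$ is $\lesssim (1/J + J^dkL/b)D_t$. The function $R_t$ is convex, and $R_t(\mK_t) = tD_t$. Part (b) now follows from \eqref{eq:params} when $c_1$ is large enough.

\subsection*{Proof of part (a)}

Let $g(x) := \sqrt3\,(1-1/x)_+$, with $g(0) := 0$. Set $\mG_t := g(\mC/t)$ and $\hG_{a,t} := g(\tC_{\cP_{a,t}}/t)$. Direct integration gives $\int_0^\infty g(\lambda/t)^2\,dt = \lambda$ and $\int_{t_v}^{t_v^+}g(\lambda/t)^2\,dt = \psi_v(\lambda)$. Hence
\begin{equation} \label{eq:slices}
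\mC = \int_0^\infty\mG_t^2\,dt, \qquad \hC = \frac1J\sum_a\int_0^\infty\hG_{a,t}^2\,dt .
\end{equation}

We have $g = \varphi \circ f$, where $\varphi(y) := \sqrt3\,(2-1/y)_+$ is $\sqrt{48}$-Lipschitz on $[0,1]$ and vanishes on $[0,\frac12]$. Suppose that $0 \preceq \mA,\mB \preceq \mI$ have eigenpairs $(\alpha_i,u_i)$ and $(\alpha_j',u_j')$. Then
\[
\|\varphi(\mA) - \varphi(\mB)\|_\frob^2 = \sum_{i,j}(\varphi(\alpha_i) - \varphi(\alpha_j'))^2\langle u_i,u_j'\rangle^2
\leq 48\sum_{\max\{\alpha_i,\alpha_j'\} > 1/2}\big(u_i\tp(\mA-\mB)u_j'\big)^2 .
\]
Let $n_\mA$ and $n_\mB$ count the eigenvalues of $\mA$ and $\mB$ above $\frac12$. It follows that
\begin{equation} \label{eq:lip}
\|\varphi(\mA) - \varphi(\mB)\|_\frob^2 \leq 48\min\left\{\|\mA-\mB\|_\frob^2,\ (n_\mA+n_\mB)\|\mA-\mB\|_2^2\right\}.
\end{equation}
Take $\mA = f(\tC_{\cP_{a,t}}/t)$ and $\mB = f(\mC_{\cP_{a,t}}/t)$. By Lemma~\ref{lem:local}(ii), $\|\mA-\mB\|_2 \leq 2\delta \leq \frac14$. So $n_\mA$ and $n_\mB$ are at most the number of eigenvalues of $\mB$ above $\frac14$, which is at most
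\[
16\|\mB\|_\frob^2 \leq 32\left(\tr\mK_t^2 + \|\mB-\mK_t\|_\frob^2\right).
\]
Apply the second bound in \eqref{eq:lip} to the pair $(\mA,\mB)$, and the first to the pair $(\mB,\mK_t)$. The result is $\|\hG_{a,t} - \mG_t\|_\frob^2 \lesssim \delta^2\tr\mK_t^2 + \|\mB-\mK_t\|_\frob^2$. Theorem~\ref{thm:decouple} with $p=2$ then gives
\begin{equation} \label{eq:sliceerror}
\frac1J\sum_a\|\hG_{a,t} - \mG_t\|_\frob^2 \lesssim \left(\delta^2 + \frac1J\right)\tr\mK_t^2 + J^dk\,H(t).
\end{equation}
Now $\int_0^\infty\tr\mK_t^2\,dt = \tr\mC$. Integrating \eqref{eq:sliceerror} and using \eqref{eq:H} and \eqref{eq:params}, we find that for large enough $c_1$,
\[
\omega^2 := \frac1J\sum_a\int_0^\infty\|\hG_{a,t} - \mG_t\|_\frob^2\,dt \leq \epsilon\tr\mC .
\]
(The integrand is always at most $3n$, which accounts for the term $3nt_0$ in the remark on approximate ranks.)

Define two operators from $L^2((0,\infty);\R^n)^J$ to $\R^n$ by
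\[
\Phi\xi := J^{-1/2}\sum_a\int_0^\infty\mG_t\,\xi_a(t)\,dt, \qquad
\widehat\Phi\xi := J^{-1/2}\sum_a\int_0^\infty\hG_{a,t}\,\xi_a(t)\,dt .
\]
By \eqref{eq:slices}, $\Phi\Phi^* = \mC$ and $\widehat\Phi\widehat\Phi^* = \hC$. The Hilbert--Schmidt norm of $\widehat\Phi - \Phi$ is $\omega$. Applying both operators to the same white noise couples the two Gaussian laws, so $W_2(\hC,\mC) \leq \omega$. Finally, $\hC - \mC = (\widehat\Phi-\Phi)\widehat\Phi^* + \Phi(\widehat\Phi-\Phi)^*$, and hence
\[
\|\hC-\mC\|_{S_1} \leq \omega\big(2\sqrt{\tr\mC} + \omega\big) \leq 3\sqrt\epsilon\,\tr\mC .
\]

\subsection*{Proof of part (c)}

Let $\mM$ be the matrix whose eigenvectors define $\hP_r$. Suppose first that it occurs on the path at a parameter $t > 0$. Then $\mM$ is a convex combination of the one-sided limits of $\hK$ at $t$. By part (b), continuity, and convexity, $R_t(\mM) \leq (1+\epsilon)tD_t$. Rescale so that $t = 1$.

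Let $(\alpha_i,q_i)$ and $(\lambda_j,u_j)$ be the ordered eigenpairs of $\mM$ and $\mC$, so that $\alpha_r = \frac12$. The weights $w_{ij} := \langle q_i,u_j\rangle^2$ are doubly stochastic. Set
\[
e_{ij} := (1+\lambda_j)(\alpha_i - f(\lambda_j))^2, \qquad
z_{ij} := \begin{cases}1 & i \leq r,\\ \lambda_j & i > r.\end{cases}
\]
By \eqref{eq:risk} and a direct expansion,
\[
\sum_{i,j}w_{ij}e_{ij} \leq \epsilon D_1 \leq \epsilon\sum_j\min\{1,\lambda_j\}, \qquad
\sum_{i,j}w_{ij}z_{ij} = \tr\big((\mI-\hP_r)\mC\big) + r .
\]
We claim that
\begin{equation} \label{eq:pointwise}
z_{ij} - \min\{1,\lambda_j\} \leq \sqrt\epsilon\,\min\{1,\lambda_j\} + 20e_{ij}/\sqrt\epsilon .
\end{equation}
The left-hand side vanishes unless $i \leq r$ and $\lambda_j < 1$, or $i > r$ and $\lambda_j > 1$. In these two cases it equals $\zeta := |\lambda_j - 1|$, and $\frac12$ lies between $\alpha_i$ and $f(\lambda_j)$. Therefore
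\[
e_{ij} \geq \frac{\zeta^2}{4(1+\lambda_j)} \geq \frac{\zeta^2}{4(2+\zeta)} .
\]
If $\zeta > \sqrt\epsilon/2$, this gives $e_{ij} \geq \zeta\sqrt\epsilon/20$. Otherwise $\lambda_j \geq \frac12$, and so $\zeta \leq \sqrt\epsilon\min\{1,\lambda_j\}$. This proves \eqref{eq:pointwise}.

Sum \eqref{eq:pointwise} against $w_{ij}$, and put $s := \lfloor r/(1+\gamma)\rfloor$. We get
\[
\tr\big((\mI-\hP_r)\mC\big) + r \leq (1+\gamma)\sum_j\min\{1,\lambda_j\} \leq (1+\gamma)s + (1+\gamma)\sum_{j>s}\lambda_j .
\]
Since $(1+\gamma)s \leq r$, this is \eqref{eq:pod}.

In the remaining case, $\mM = \hK_0$ and $\lambda_r(\hK_0) \leq \frac12$. By part (b), $\|(\mI-\hK_t)\mC^{1/2}\|_\frob^2 \leq 2tn$ for all $t>0$. Letting $t \to 0$ shows that the range of $\mC$ lies in the eigenspace of $\hK_0$ for the eigenvalue 1. That eigenspace lies in the range of $\hP_r$, so the residual is zero. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:frob}} \label{app:limits}

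\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the shells $[0,2^{-\ell})^d \setminus [0,2^{-\ell-1})^d$ for $\ell \geq 1$. On a regular grid, $\gtrsim \log(n/k)$ of them contain at least $k$ points. Mark $k$ points in each of those shells. A dyadic cube that does not contain the origin meets at most one shell, so it contains at most $k$ marked points. Of two distinct cubes of the same level, at most one contains the origin. Hence \emph{every} positive semidefinite matrix supported on the marked points belongs to $\cH_k$.

If $c$ is small enough, we can select $N \geq 4m$ marked points with $N$ divisible by 12. An estimator can ignore samples, so we may take $m = N/4$. Let $\mC = \lambda\mPi$, where $\lambda>0$ and $\mPi$ is a uniformly random projector of rank $N/2$ on the selected coordinates.

By rotation invariance, the conditional law of $\mPi$ given the samples is that of $\mPi_0 + \mPi_1$. Here $\mPi_0$ projects onto the span of the samples, and $\mPi_1$ is a uniformly random projector of rank $N/4$ in the complement of that span, which has dimension $3N/4$. Let $\mC' = \lambda\mPi'$ be a second, independent draw from this conditional law. The law of $(\mPi,\mPi')$ does not depend on $\lambda$, and $\rank(\mPi+\mPi') = 3N/4$ almost surely.

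Suppose that an estimator succeeds for the random $\mC$ with probability $\pi$. By conditional independence and Jensen's inequality, its output succeeds for both $\mC$ and $\mC'$ with probability at least $\pi^2$. Since $2^{-1/2} < 3/4$, it suffices to bound the probability of double success by $\frac12$.

For (a), we have $\|\mPi-\mPi'\|_\frob^2 \leq N/2$ and
\[
\E\|\mPi-\mPi'\|_\frob^2 = \frac N2 - 2\cdot\frac{3N}{4}\cdot\frac19 = \frac N3 .
\]
Thus, with probability at least $\frac12$, $\|\mPi-\mPi'\|_{S_1} \geq \|\mPi-\mPi'\|_\frob^2 > N/6$. Double success would imply $\|\mPi-\mPi'\|_{S_1} \leq N/6$.

For (b), success implies $R_t(\mM) \leq 2tN/3$. The analysis error is affine in the covariance, so double success gives the same bound under the covariance $(\mC+\mC')/2$. By \eqref{eq:risk}, this requires $\tr f(\lambda(\mPi+\mPi')/2t) \leq 2N/3$. As $\lambda \to \infty$, the left-hand side tends to $3N/4$ almost surely. The probability of double success is therefore below $\frac12$ for large $\lambda$.

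For (c), take $r = 2N/3$. The right-hand side of \eqref{eq:pod} is then zero. Double success would place the ranges of both $\mPi$ and $\mPi'$ in a subspace of dimension $2N/3 < 3N/4$, which has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frob}]
Put $s := \sqrt{nk}$. Let $\mC = \mI + \mU\mU\tp \in \cH_k$, where $\mU \in \R^{n \times k}$ has i.i.d.\ $\cN(0,1/s)$ entries. Write the samples as $X_i = \mU z_i + z_i'$, with independent standard Gaussian vectors $z_i$ and $z_i'$, and reveal the $z_i$ to the estimator as well.

Given all of this data, the rows of $\mU$ are independent Gaussians with common covariance $\mSigma = (s\mI + \sum_iz_iz_i\tp)^{-1}$. Each off-diagonal entry of $\mC$ is the inner product of two different rows, so its conditional variance is at least $\tr\mSigma^2$. By Jensen's inequality and $m \leq s$,
\[
\E\|\hC-\mC\|_\frob^2 \geq n(n-1)\,\E\tr\mSigma^2 \geq \frac{n(n-1)k}{(s+m)^2} \geq \frac{n-1}{4} \geq \frac n8 .
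\]
On the other hand, $\E\|\mC\|_\frob^2 = n + 2s + (n+k+1) \leq 6n$. Some realization of $\mC$ therefore satisfies the stated lower bound.

For the upper bound, note that \eqref{eq:slices} and \eqref{eq:sliceerror} hold for any $J$, $b$, and $\delta$ that meet the hypotheses of Theorem~\ref{thm:decouple} and Lemma~\ref{lem:local}. By Lemma~\ref{lem:local}(i), both $\mG_t$ and $\hG_{a,t}$ vanish for $t \geq T := 2\tr\mC$. Both matrices have spectral norm at most $\sqrt3$, so $\|\hG_{a,t}^2 - \mG_t^2\|_\frob \leq 2\sqrt3\,\|\hG_{a,t} - \mG_t\|_\frob$. Hence
\[
\|\hC-\mC\|_\frob \lesssim (\delta + J^{-1/2})\int_0^T\|\mK_t\|_\frob\,dt + \sqrt{J^dk}\int_0^\infty\sqrt{H(t)}\,dt .
\]
We have $\|\mK_t\|_\frob \leq \min\{\sqrt n,\|\mC\|_\frob/t\}$ and $\tr\mC \leq \sqrt n\,\|\mC\|_\frob$. The first integral is therefore at most $(1+\log2n)\|\mC\|_\frob$. By \eqref{eq:H} and the Cauchy--Schwarz inequality, the second is $\lesssim \sqrt L\,\tr(\mC)/b$. Thus
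\[
\|\hC-\mC\|_\frob \lesssim \left((\delta + J^{-1/2})\log n + \frac{\sqrt{J^dnkL}}{b}\right)\|\mC\|_\frob .
\]
Choose $J \asymp \delta^{-2} \asymp (\epsilon^{-1}\log n)^2$ and $b \asymp \epsilon^{-1}\sqrt{J^dnkL}$, with large enough constants. Since $kL \lesssim n$ on a regular grid, this $b$ meets the hypothesis of Theorem~\ref{thm:decouple}. The assumed sample size meets that of Lemma~\ref{lem:local}.
\end{proof}

\end{document}
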